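\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RN}{\mathcal{R}^{\mathrm{N}}}
\newcommand{\RS}{\mathcal{R}^{\mathrm{S}}}
\newcommand{\zN}{z^{\mathrm{N}}}
\newcommand{\zS}{z^{\mathrm{S}}}
\newcommand{\LH}{\Lambda^{\mathrm{H}}}
\allowdisplaybreaks

\title{\bf The Price of Time Consistency in\\
Distributionally Robust Hydrothermal Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much conservatism is added when a distributionally robust multistage program with stagewise independent data is written in nested form. The nested form lets the worst-case distribution react to the history, which the true distribution cannot do. We define its price as the smallest factor by which the tolerance of a non-reacting adversary must be enlarged to do as much harm, over all horizons and all programs. For programs with monotone right-hand sides, we prove that this price is given by a one-stage game and is always certified by a single risk-neutral program. For hydrothermal scheduling with $m$ reservoirs and $L_\infty$ ambiguity sets on a grid of inflow classes, the price lies between $\sqrt{m/2}$ and $\frac{\pi}{2}\sqrt m$ for every positive reference distribution. With two classes per reservoir it is exactly $2^{m-1}/\binom{m-1}{\lfloor (m-1)/2\rfloor}$. For likelihood-ratio bands around a Gaussian copula with a common positive correlation, the price stays bounded as $m$ grows, and we compute its limit. For $L_p$ ambiguity sets with $1<p<\infty$, the price is exponential in $m$, and we determine the base.
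\end{abstract}

\section{Introduction}\label{sec:intro}

The multistage stochastic program (MSP) is the standard model for operating hydrothermal power systems. When the random data are independent across stages, large instances can be solved by stochastic dual dynamic programming (SDDP) \cite{pereira,shapiro11}. Since the stage distributions are estimated from limited records, many authors replace each of them by an ambiguity set, e.g., a $\chi^2$ ball \cite{philpott} or a $\phi$-divergence ball \cite{park}. Huang, Zhou, and Guan \cite{hzg} use $L_\infty$ balls and likelihood-ratio bands. Building on \cite{jiang}, they write the resulting risk-averse multistage stochastic program (RMSP) in terms of expectation and conditional value at risk (CVaR), solve it by SDDP, and test it on a system with one reservoir.

These models are nested: a new worst-case distribution is chosen at every node of the scenario tree. The statistical argument behind the ambiguity sets asks for less, because there is only one unknown distribution per stage. The model that protects against exactly these product distributions is called static. Nesting is accepted because it gives time consistency and dynamic programming \cite{epstein,iyengar,nilim}, while robust models without this rectangular structure are NP-hard in general \cite{wiesemann}. Several works compare the two formulations. Iancu, Petrik, and Subramanian \cite{iancu} study the best multiplicative factor between a static and a nested risk measure on nonnegative costs, and show that it is hard to compute. Xin and Goldberg \cite{xin} examine when the formulations agree for moment-based inventory models. Grand-Cl\'ement, Si, and Wang \cite{grand} characterize the uncertainty sets for which rectangularization loses nothing, and Li, Kuhn, and Sutter \cite{li} give error bounds in terms of a degree of non-rectangularity. We are not aware of a sharp comparison that is uniform in the horizon when the formulations disagree.

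Stochastic dominance links robust and risk-neutral models. If the ambiguity set has a largest element in a suitable stochastic order, then the robust problem is a risk-neutral one \cite[Section 6]{bauerle}. Mao, Wang, and Wu \cite{mao} replace a set of distributions on the real line by its least upper bound, which may lie outside the set. With several reservoirs there is in general no largest element, and we are led to correlation inequalities for monotone sets. Blum, Burch, and Langford \cite{blum} used the Kruskal--Katona theorem to show that a balanced monotone Boolean function of $m$ variables has correlation of order at least $m^{-1/2}$ with majority. Larger correlations are possible when the test function may depend on the given function \cite{odonnell,kalai,chen}, and Gaussian isoperimetry is applied to monotone sets in \cite{keller}. Here we need one test function for all monotone sets, with the best constant.

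Our contribution is to determine what nesting costs in the model of \cite{hzg}. As in the theory of robust counterparts \cite{bental}, we measure conservatism by the enlargement of the ambiguity set that makes up for it, and we call this factor the price of time consistency. We first give an exact formula for the price on any partially ordered sample space. The formula shows that whenever an enlargement works for all horizons, one fixed pessimistic distribution certifies it. We then construct such distributions and match them with hydrothermal instances. For the $L_\infty$ ball with $m$ reservoirs, the price is $\Theta(\sqrt m)$. Since tolerances scale as $N^{-1/2}$ in the number $N$ of samples, this amounts to a factor $\Theta(m)$ in data. For a symmetric ratio band around a Gaussian copula with common correlation $r>0$, the price is at most $\pi/(2\arcsin\sqrt r)$ for every $m$, and this constant is the best possible. Finally, the choice of norm matters: for every $1<p<\infty$, the price of the $L_p$ ball grows exponentially in $m$.

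The rest of the paper proceeds as follows. Section~\ref{sec:model} defines the price and derives its formula. Section~\ref{sec:solution} constructs the pessimistic distributions. Section~\ref{sec:hydro} evaluates the price for hydrothermal scheduling, and Section~\ref{sec:conclusion} concludes.

\section{Risk-Averse Multistage Stochastic Program with Monotone Data}\label{sec:model}

In this section, we describe the nested and static models, compare them through a risk-neutral program, and show that this comparison cannot be improved.

The data $\xi_2,\dots,\xi_T$ take values in a finite partially ordered set $\Omega$ with $|\Omega|\ge2$, where smaller means drier. A set $L\subseteq\Omega$ is a \emph{lower set} if $\xi\in L$ and $\xi'\le\xi$ imply $\xi'\in L$. We let $\Ls$ denote the family of lower sets other than $\emptyset$ and $\Omega$, and we write $h(L)=\sum_{\xi\in L}h(\xi)$ for $h\in\R^\Omega$. Given a reference distribution $f_0>0$ and a tolerance $d$, the ambiguity set is
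\[
\D(d)=f_0+d\,\Hs,\qquad 0\le d\le\bar d,
\]
where $\Hs$ is a compact convex neighborhood of $0$ in the subspace $\{h:h(\Omega)=0\}$, and $\bar d$ is the largest tolerance for which all members of $\D(d)$ are nonnegative. With $\sigma(F)=\max_{h\in\Hs}\langle h,F\rangle$, we have
\begin{equation}\label{eq:onestep}
\max_{f\in\D(d)}\E_f[F]=\E_{f_0}[F]+d\,\sigma(F).
\end{equation}
The function $\sigma$ is sublinear, is unchanged when a constant is added to $F$, and is positive unless $F$ is constant.

Our main example is the \emph{band} given by a distribution $\nu>0$ and a level $\alpha\in(0,1)$:
\begin{equation}\label{eq:band}
\Hs(\nu,\alpha)=\big\{h:\ h(\Omega)=0,\ -\alpha\nu\le h\le(1-\alpha)\nu\big\}.
\end{equation}
It covers both ambiguity sets of \cite{hzg}. The $L_\infty$ ball $\|f-f_0\|_\infty\le\varepsilon$ has uniform $\nu$, $\alpha=1/2$, and $d=2|\Omega|\varepsilon$, whatever $f_0$ is. The ratio band $d_1\le f/f_0\le d_2$ has $\nu=f_0$, $d=d_2-d_1$, and $\alpha=(1-d_1)/d$. In the reformulation of \cite{hzg}, $\nu$ and $\alpha$ are the distribution and the tail probability of the CVaR term. Directly from \eqref{eq:band},
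\begin{align}
\sigma(\one_L)&=\min\big\{(1-\alpha)\nu(L),\ \alpha(1-\nu(L))\big\},\label{eq:sigmaL}\\
\sigma(F)&\le\tfrac12\E_\nu\big|F-\E_\nu F\big|\le\tfrac12\sqrt{\mathrm{Var}_\nu F}\qquad\text{if }\alpha=\tfrac12.\label{eq:sigmaF}
\end{align}

A policy chooses $x_t$ as a function of $\xi_2,\dots,\xi_t$ subject to
\begin{equation}\label{eq:constraints}
A_1x_1\ge b_1,\qquad A_tx_t\ge b_t(\xi_t)-B_tx_{t-1},\quad t=2,\dots,T,
\end{equation}
and its total cost is $X=\sum_{t=1}^Tc_tx_t$.

\begin{assump}\label{as:monotone}
The data $A_t,B_t,c_t$ are deterministic, and every component of $b_t$ is nonincreasing on $\Omega$. The feasible set of each stage is nonempty and compact for every $\xi_t$ and every reachable $x_{t-1}$.
\end{assump}

The nested and static worst-case costs of a policy are
\begin{align*}
\RN_d(X)&=\max_{f_2\in\D(d)}\E_{\xi_2\sim f_2}\Big[\cdots\max_{f_T\in\D(d)}\E_{\xi_T\sim f_T}[X]\cdots\Big],\\
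\RS_d(X)&=\max_{f_2,\dots,f_T\in\D(d)}\E_{f_2\otimes\cdots\otimes f_T}[X].
\end{align*}
We denote their infima over all policies by $\zN(d)$ and $\zS(d)$. By dynamic programming, $\zN(d)$ is the optimal value of the RMSP in \cite{hzg}. Clearly $\zS(d)\le\zN(d)$. We let $z(g)$ denote the optimal value of the risk-neutral MSP in which every stage has distribution $g$.

The \emph{price of time consistency} $\Lambda$ of $(\Omega,f_0,\Hs)$ is the infimum of all $\lambda\ge1$ such that
\begin{equation}\label{eq:price}
\zN(d)\le\zS(\lambda d)\qquad\text{for all }0<d\le\bar d/\lambda
\end{equation}
holds for every horizon $T$ and every program satisfying Assumption~\ref{as:monotone}. If there is no such $\lambda$, then $\Lambda=\infty$.

\subsection{Risk-Neutral Approximation}

We call a vector $h$ with $h(\Omega)=0$ \emph{dominating} if $h(L)\ge\sigma(\one_L)$ for all $L\in\Ls$. The following proposition is the usual comparison argument for stochastic orders (cf.\ \cite{bauerle,mao}).

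\begin{proposition}\label{prop:sandwich}
Let $h$ be dominating, let $d\le\bar d$, and suppose that $g=f_0+dh\ge0$. Under Assumption~\ref{as:monotone}, the dynamic programming policy of the risk-neutral MSP under $g$ satisfies $\RN_d(X)\le z(g)$. If moreover $h\in\lambda\Hs$ and $\lambda d\le\bar d$, then
\begin{equation}\label{eq:sandwich}
\zS(d)\le\zN(d)\le z(g)\le\zS(\lambda d).
\end{equation}
\end{proposition}

\begin{proof}
A nonincreasing function $F$ on $\Omega$ is a constant plus a combination $\sum_j\omega_j\one_{L_j}$ with $\omega_j\ge0$, where the $L_j\in\Ls$ are its superlevel sets. Hence $\sigma(F)\le\sum_j\omega_j\sigma(\one_{L_j})\le\langle h,F\rangle$, and \eqref{eq:onestep} gives
\begin{equation}\label{eq:dom}
\max_{f\in\D(d)}\E_f[F]\le\E_g[F].
\end{equation}

Let $Q_{T+1}=0$, and let $Q_t(x_{t-1},\xi_t)$ be the minimum of $c_tx_t+\E_g[Q_{t+1}(x_t,\cdot)]$ subject to the stage-$t$ constraints in \eqref{eq:constraints}. The feasible set grows with $\xi_t$, so $Q_t(x_{t-1},\cdot)$ is nonincreasing. The policy selects a minimizer $x_t$. Let $J_t$ be its nested cost-to-go, with $J_{T+1}=0$. If $J_{t+1}\le Q_{t+1}$, then
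\begin{align*}
J_t(x_{t-1},\xi_t)&=c_tx_t+\max_{f\in\D(d)}\E_f[J_{t+1}(x_t,\cdot)]
\le c_tx_t+\max_{f\in\D(d)}\E_f[Q_{t+1}(x_t,\cdot)]\le Q_t(x_{t-1},\xi_t),
\end{align*}
where the last inequality holds because of \eqref{eq:dom}. By induction, $\zN(d)\le\RN_d(X)\le z(g)$. Finally, $z(g)\le\zS(\lambda d)$ holds because $g\in\D(\lambda d)$.
\end{proof}

The same proof applies when $\Omega$, $f_0$, $\Hs$, and $d$ vary with the stage.

\subsection{Tightness Analysis}

Proposition~\ref{prop:sandwich} uses one distribution for all stages and all programs, whereas the static adversary may tailor its choice to the stage, the program, and the policy. We now show that this freedom does not lower the price. For weights $\omega=(\omega_L)_{L\in\Ls}\ge0$, $\omega\neq0$, we define
\[
F_\omega=\sum_{L\in\Ls}\omega_L\one_L,\qquad
\lambda(\omega)=\frac{\sum_{L\in\Ls}\omega_L\,\sigma(\one_L)}{\sigma(F_\omega)}\in[1,\infty].
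\]
With $p_L=f_0(L)$, we consider a cost that is charged for uninterrupted droughts:
\begin{equation}\label{eq:Xn}
X_n=\sum_{L\in\Ls}\omega_L\,p_L^{1-n}\prod_{t=2}^{n+1}\one_L(\xi_t).
\end{equation}
We compare its two worst-case values to first order in $d$, as in robust sensitivity analysis \cite{lam}. The point is that a long history tells the nested adversary which single term of \eqref{eq:Xn} matters.

\begin{proposition}\label{prop:drought}
If $1\le\lambda<\lambda(\omega)$, then there is an $n$ such that $\RS_{\lambda d}(X_n)<\RN_d(X_n)$ for all sufficiently small $d>0$.
\end{proposition}

\begin{proof}
Let $\E_0$ and $\Prob_0$ refer to independent draws from $f_0$. The $O(\cdot)$ terms below are for fixed $n$ and $d\to0$.

First, let $f_t=f_0+\lambda dh_t$ with $h_t\in\Hs$. The expectation of $X_n$ under $f_2\otimes\cdots\otimes f_{n+1}$ is
\[
\sum_L\omega_Lp_L^{1-n}\prod_{t=2}^{n+1}\big(p_L+\lambda d\,h_t(L)\big)
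=\E_0X_n+\lambda d\sum_{t=2}^{n+1}\langle h_t,F_\omega\rangle+O(d^2),
\]
uniformly in the $h_t$. Therefore,
\begin{equation}\label{eq:staticexp}
\RS_{\lambda d}(X_n)=\E_0X_n+d\,n\lambda\,\sigma(F_\omega)+O(d^2).
\end{equation}

Next, for $k=0,\dots,n-1$, let $G_k$ be the smallest lower set containing the first $k$ observations. Given these observations, the conditional expectation of $X_n$ as a function of the next observation is
\[
F_k=\sum_{L\in\Ls:\,L\supseteq G_k}\omega_L\,p_L^{-k}\,\one_L ,
\]
which does not depend on $n$. Let $F_k^d$ be the nested worst-case value of $X_n$ after $k+1$ observations, also viewed as a function of the last of them. Applying \eqref{eq:onestep} at every node gives $F_k^d=F_k+O(d)$ and
\begin{equation}\label{eq:nestedexp}
\RN_d(X_n)=\E_0X_n+d\sum_{k=0}^{n-1}\E_0\,\sigma(F_k^d)
=\E_0X_n+d\sum_{k=0}^{n-1}\E_0\,\sigma(F_k)+O(d^2),
\end{equation}
where the second equality holds because $\sigma$ is Lipschitz.

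Finally, for $k\ge1$ we have
\[
\E_0\,\sigma(F_k)=\sum_{L\in\Ls}\frac{\Prob_0(G_k=L)}{p_L^k}\;
\sigma\Big(\sum_{L'\in\Ls:\,L'\supseteq L}\omega_{L'}\,(p_L/p_{L'})^k\,\one_{L'}\Big).
\]
The fraction is the probability that $G_k=L$ given that all $k$ observations lie in $L$. It tends to $1$, because each element of $L$ is then observed with probability tending to $1$. Moreover, $p_L<p_{L'}$ whenever $L\subsetneq L'$. Thus $\E_0\,\sigma(F_k)\to\sum_L\omega_L\sigma(\one_L)>\lambda\sigma(F_\omega)$. For large $n$, the coefficient of $d$ in \eqref{eq:nestedexp} therefore exceeds that in \eqref{eq:staticexp}, which proves the claim.
\end{proof}

\begin{thm}\label{thm:formula}
With the convention $\min\emptyset=\infty$, the price of time consistency is
\begin{equation}\label{eq:formula}
\Lambda=\min\big\{\lambda>0:\ \lambda\Hs\text{ contains a dominating vector}\big\}
=\max_{\omega\ge0,\ \omega\ne0}\lambda(\omega).
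\end{equation}
\end{thm}

\begin{proof}
By the minimax theorem,
\[
\kappa:=\max_{h\in\Hs}\min_{L\in\Ls}\frac{h(L)}{\sigma(\one_L)}
=\min\Big\{\sigma(F_\omega):\ \omega\ge0,\ \sum_L\omega_L\sigma(\one_L)=1\Big\}\in[0,1].
\]
Hence the minimum and the maximum in \eqref{eq:formula} both equal $1/\kappa$. Proposition~\ref{prop:sandwich} gives $\Lambda\le1/\kappa$.

For the reverse inequality, fix $\omega$ and $n$, and let $T=n+1$. Consider variables $x_t^L\in[0,1]$ with $x_1^L=1$ and $x_t^L\ge x_{t-1}^L-1+\one_L(\xi_t)$, and the cost $\sum_L\omega_Lp_L^{1-n}x_T^L$. This program satisfies Assumption~\ref{as:monotone}. Choosing every variable as small as possible minimizes the cost on every path, and the resulting cost is $X_n$. Since both worst-case costs are monotone in $X$, we have $\zN(d)=\RN_d(X_n)$ and $\zS(\lambda d)=\RS_{\lambda d}(X_n)$. By Proposition~\ref{prop:drought}, no $\lambda<\lambda(\omega)$ satisfies \eqref{eq:price} for all $n$.
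\end{proof}

Two extreme cases follow at once. If no two points of $\Omega$ are comparable, then equal weights on a set and its complement give $\Lambda=\infty$. Thus, without monotonicity, no enlargement compensates for nesting. If $\Omega$ is totally ordered and $\Hs$ is a band, then the vector that fills the band from the driest point upward attains \eqref{eq:sigmaL} for every $L$, so $\Lambda=1$. In particular, the one-reservoir RMSP tested in \cite{hzg} is a risk-neutral MSP under a fixed distribution, and the effect of nesting appears only with two or more reservoirs.

\section{Solution Approach}\label{sec:solution}

In this section, we construct dominating vectors for bands. From now on, $\Omega=\Omega^1\times\cdots\times\Omega^m$ is a grid with the componentwise order, where $m\ge2$ and each $\Omega^i\subset\R$ is a finite set of at least two inflow classes.

We say that $\nu$ has a \emph{Gaussian copula} with positive definite correlation matrix $C$ if it is the distribution of $\zeta(Z)=(\zeta_1(Z_1),\dots,\zeta_m(Z_m))$, where $Z\sim N(0,C)$ and each $\zeta_i:\R\to\Omega^i$ is nondecreasing. The uniform distribution has this form with $C=I$. For the $L_\infty$ ball, the condition is therefore automatic and places no restriction on $f_0$. We define
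\begin{equation}\label{eq:rho}
\rho^2=\min\Big\{w^\top Cw:\ w\ge0,\ \sum_{i=1}^m w_i=1\Big\},\qquad W=\frac{w^\top Z}{\rho},
\end{equation}
where $w$ is the minimizer and $\rho\in(0,1)$. The standard normal variable $W$ serves as a drought index for the whole system.

Let $\Phi$ be the standard normal distribution function, and let $\Phi_\rho$ be its bivariate version with correlation $\rho$. We put $a=\Phi^{-1}(\alpha)$ and
\begin{equation}\label{eq:Gamma}
\Gamma(\rho,\alpha)=\frac{\alpha(1-\alpha)}{\Phi_\rho(a,a)-\alpha^2}.
\end{equation}
Sheppard's formula $\Phi_\rho(0,0)=\frac14+\frac{1}{2\pi}\arcsin\rho$ gives $\Gamma(\rho,\frac12)=\pi/(2\arcsin\rho)\le\pi/(2\rho)$.

\subsection{Algorithm}

Algorithm~\ref{alg} shifts probability toward low values of the drought index and then solves an ordinary MSP. The shift does not depend on the costs, the constraints, or the horizon. No CVaR variables are needed, and the usual Monte Carlo upper bound on $z(g)$ is also an upper bound on $\zN(d)$.

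\begin{algorithm}[h]
\caption{Risk-Neutral Approximation of the RMSP}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A distribution $f_0$, a band $\Hs(\nu,\alpha)$ where $\nu$ has a Gaussian copula, and a tolerance $d$.
\STATE Solve the quadratic program \eqref{eq:rho} and compute $\Gamma=\Gamma(\rho,\alpha)$.
\STATE Let $\nu^-$ be the conditional distribution of $\zeta(Z)$ given $W\le a$.
\STATE Set $h=\Gamma\alpha(\nu^--\nu)$ and $g=f_0+dh$.
\STATE Solve the risk-neutral MSP under $g$, and return $z(g)$ and its dynamic programming policy.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Property}

We use the Gaussian isoperimetric inequality \cite{borell,sudakov}: if $\gamma$ is the standard Gaussian measure on a Euclidean space and $S_r$ is the set of points within distance $r$ of some point of a Borel set $S$, then $\Phi^{-1}(\gamma(S_r))\ge\Phi^{-1}(\gamma(S))+r$.

\begin{thm}\label{thm:gauss}
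The vector $h$ in Algorithm~\ref{alg} is dominating and belongs to $\Gamma\,\Hs(\nu,\alpha)$. Consequently, $\Lambda\le\Gamma(\rho,\alpha)$, and \eqref{eq:sandwich} holds with $\lambda=\Gamma(\rho,\alpha)$ whenever $\lambda d\le\bar d$.
\end{thm}

\begin{proof}
Since $0\le\alpha\nu^-\le\nu$, we have $h\in\Gamma\,\Hs(\nu,\alpha)$. Fix $L\in\Ls$ and put $\phi=\one\{W\le a\}$, so that
\begin{equation}\label{eq:hL}
h(L)=\Gamma\;\E\big[(\phi-\alpha)\one_L(\zeta(Z))\big].
\end{equation}

First, we study the probability of $L$ conditional on $W$. Write $Z_i=\langle u_i,U\rangle$, where $U$ is standard normal in $\R^m$ and the $u_i$ are unit vectors. Then $W=\langle e,U\rangle$ for the unit vector $e=\sum_iw_iu_i/\rho$. The optimality conditions of \eqref{eq:rho} give $(Cw)_i\ge\rho^2$, so $r_i:=\langle u_i,e\rangle\ge\rho$ for all $i$. For $v\in\R$, let $S(v)$ be the set of $x\in e^\perp$ such that $\zeta(Z)\in L$ when $U=ve+x$. With $\gamma$ the standard Gaussian measure on $e^\perp$, we have
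\[
\Prob\big(\zeta(Z)\in L\mid W=v\big)=\gamma(S(v))=:\Phi(\psi(v)),\qquad\psi(v)\in[-\infty,\infty].
\]
Let $\tau=\rho/\sqrt{1-\rho^2}$. If $v'\le v$, $x\in S(v)$, and $x'\in e^\perp$ satisfies $\|x'-x\|_2\le\tau(v-v')$, then for every $i$,
\[
\langle u_i,v'e+x'\rangle-\langle u_i,ve+x\rangle\le-(v-v')\Big(r_i-\tau\sqrt{1-r_i^2}\Big)\le0 .
\]
Since $L$ is a lower set, it follows that $x'\in S(v')$. The isoperimetric inequality now yields
\begin{equation}\label{eq:slope}
\psi(v')\ge\psi(v)+\tau(v-v')\qquad\text{for all }v'\le v.
\end{equation}

Second, we compare $L$ with a half-space. Let $(W,Y)$ be a standard normal pair with correlation $\rho$, and let $y=\rho a+\sqrt{1-\rho^2}\,\psi(a)\in[-\infty,\infty]$. Then
\[
\Prob(Y\le y\mid W=v)=\Phi\big(\psi(a)+\tau(a-v)\big).
\]
By \eqref{eq:slope}, $\Phi(\psi(v))$ is at least this quantity for $v\le a$, and at most this quantity for $v>a$. For any $\eta\in[0,1]$, the factor $\phi-\eta$ is nonnegative in the first case and nonpositive in the second. Hence
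\begin{equation}\label{eq:compare}
\E\big[(\phi-\eta)\one_L(\zeta(Z))\big]\ge\E\big[(\phi-\eta)\one\{Y\le y\}\big]\qquad\text{for all }\eta\in[0,1].
\end{equation}

Finally, we choose $\eta$. By \eqref{eq:Gamma},
\[
\eta_1:=\E[\phi\mid Y\le a]=\alpha+\frac{1-\alpha}{\Gamma},\qquad
\eta_0:=\E[\phi\mid Y>a]=\alpha-\frac{\alpha}{\Gamma},
\]
and $\E[\phi\mid Y]$ is a decreasing function of $Y$. If $y\le a$, then the right-hand side of \eqref{eq:compare} with $\eta=\eta_1$ is nonnegative, and \eqref{eq:hL} gives $h(L)\ge(1-\alpha)\nu(L)$. If $y>a$, then $\E[(\phi-\eta_0)\one\{Y>y\}]\le0$. In this case the right-hand side of \eqref{eq:compare} with $\eta=\eta_0$ is at least $\E[\phi-\eta_0]=\alpha/\Gamma$, and \eqref{eq:hL} gives $h(L)\ge\alpha(1-\nu(L))$. In both cases $h(L)\ge\sigma(\one_L)$ by \eqref{eq:sigmaL}. The remaining claims follow from Proposition~\ref{prop:sandwich}.
\end{proof}

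The copula needs to hold only approximately. If $\nu/\chi\le\nu'\le\chi\nu$, then each of the two bands lies in $\chi$ times the other, so by \eqref{eq:formula} their prices differ by a factor of at most $\chi^2$.

When each inflow is either dry or wet, a majority vote improves on the drought index. For $\xi\in\{0,1\}^m$, let $K(\xi)$ be the number of zero coordinates, and let $M=\mathrm{sign}(2K-m)$ with $\mathrm{sign}(0)=0$. For uniform $\nu$, we define
\[
\beta_m=\frac{\E_\nu|2K-m|}{m}=2^{1-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}\sim\sqrt{\frac{2}{\pi m}} .
\]
The next proposition is a sharp form of the correlation bound in \cite{blum}. As in that paper, we use the Kruskal--Katona theorem \cite{kruskal,katona}. We need the following version: among all families of $k$-subsets of $\{1,\dots,m\}$ of a given size, an initial segment of the lexicographic order has the fewest supersets of size $k+1$. In this order, the sets containing $1$ come first.

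\begin{proposition}\label{prop:majority}
Let $\Omega=\{0,1\}^m$, let $\nu$ be uniform, and let $\alpha=1/2$. Then $h=M\nu/(2\beta_m)$ is dominating and belongs to $\beta_m^{-1}\Hs(\nu,\frac12)$.
\end{proposition}

\begin{proof}
The membership holds because $\E_\nu M=0$ and $|M|\le1$. By \eqref{eq:sigmaL}, it remains to show that
\begin{equation}\label{eq:maj}
\E_\nu[M\one_L]\ge\beta_m\min\{\nu(L),1-\nu(L)\}\qquad\text{for all }L\in\Ls .
\end{equation}
We identify $\xi$ with its set of zero coordinates, so that $L$ is closed under taking supersets. Let $\ell_k$ be the fraction of $k$-sets that belong to $L$. Then $\ell_0=0$ and $\ell_m=1$. For $k\ge1$, let $e_k=\min\{1,m\ell_k/k\}$.

First, we show that $e_k\le e_{k+1}$ for $1\le k<m$. The family $L$ contains at least $e_k\binom{m-1}{k-1}$ sets of size $k$, and this number is an integer. The lexicographic initial segment of this size consists of sets containing $1$. Each of them has $m-k$ supersets of size $k+1$, and each such superset arises at most $k$ times. By the Kruskal--Katona theorem, $L$ contains at least $e_k\binom{m-1}{k-1}\frac{m-k}{k}=e_k\binom{m-1}{k}$ sets of size $k+1$. This means that $e_{k+1}\ge e_k$.

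Second, let $j=\lfloor m/2\rfloor$, and suppose that $\ell_k\le k/m$ for all $k\le j$. Then $\ell_k\le e_jk/m$ for $k\le j$, and $\ell_k\ge e_jk/m$ for $k>j$. Since $M-\beta_m$ is negative for $K\le j$ and nonnegative for $K>j$, we obtain
\[
\E_\nu[(M-\beta_m)\one_L]=\E_\nu[(M-\beta_m)\ell_K]\ge e_j\,\E_\nu[(M-\beta_m)K/m]=0,
\]
where the last equality holds because $\E_\nu[MK]=m\beta_m/2$. Thus $\E_\nu[M\one_L]\ge\beta_m\nu(L)$.

Otherwise $e_j=1$, so $\ell_k\ge k/m$ for all $k\ge j$. The set $L^*=\{\xi:(1,\dots,1)-\xi\notin L\}\in\Ls$ has fractions $1-\ell_{m-k}\le k/m$ for $k\le j$, and the previous case applies to it. Since $M$ changes sign under $\xi\mapsto(1,\dots,1)-\xi$, we have $\E_\nu[M\one_L]=\E_\nu[M\one_{L^*}]\ge\beta_m\nu(L^*)=\beta_m(1-\nu(L))$. This proves \eqref{eq:maj}.
\end{proof}

\section{Risk-Averse Hydrothermal Scheduling Problem}\label{sec:hydro}

In this section, we show that the bounds of Section~\ref{sec:solution} are matched by the hydrothermal model of \cite{hzg} with $m$ reservoirs, and we compare the $L_\infty$ ball with the other $L_p$ balls.

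\subsection{Problem Formulation}

Reservoir $i$ has capacity $\overline R^i$, storage $v_t^i$, and generation $x_t^i$. Its inflow $I_t^i(\xi_t^i)\ge0$ is a nondecreasing function of the class $\xi_t^i$, and is deterministic at $t=1$. Thermal generator $j$ has capacity $\overline G^j$, output $y_t^j$, and unit cost $c_t^j$. The load is $D_t\ge0$, and the unserved load $y_t^0$ has unit penalty $c_t^0$. After eliminating the spillage and shifting the lower limits to zero, the total cost is $X=\sum_t\sum_{j\ge0}c_t^jy_t^j$, and the constraints at stage $t$ are
\begin{align}
&\sum_{i=1}^mx_t^i+\sum_{j\ge0}y_t^j=D_t,\label{eq:load}\\
&v_t^i+x_t^i\le v_{t-1}^i+I_t^i(\xi_t^i),\qquad i=1,\dots,m,\label{eq:water}\\
&0\le v_t^i\le\overline R^i,\quad x_t^i\ge0,\quad y_t^0\ge0,\quad 0\le y_t^j\le\overline G^j,\qquad i=1,\dots,m,\ j\ge1.\label{eq:bounds}
\end{align}
Constraint \eqref{eq:load} balances the load, constraints \eqref{eq:water} balance the water, and constraints \eqref{eq:bounds} impose the operating limits. Assumption~\ref{as:monotone} holds for all initial storages $v_0^i\in[0,\overline R^i]$.

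We let $\LH$ denote the price obtained when \eqref{eq:price} is required only for these programs. Thus $\LH\le\Lambda$.

\subsection{Instance Settings}\label{sec:instances}

For each reservoir $i$, we fix a set $L_i\in\Ls$ of the form $\{\xi:\xi^i\le\text{constant}\}$. Let $T=n+2$, and let all reservoirs start empty. At stages $2,\dots,n+1$, reservoir $i$ receives no inflow if $\xi_t\in L_i$, and receives $\overline R^i$ otherwise. There is no inflow at stages $1$ and $T$. The load is zero before stage $T$, and $D_T=\sum_i\overline R^i$.

The policy that stores as much water as possible and dispatches in merit order at stage $T$ is optimal on every path. The load left to the thermal generators is $\sum_{i\in S}\overline R^i$, where $S=\{i:\xi_2,\dots,\xi_{n+1}\in L_i\}$. We use two choices of capacities and costs. In both, the penalty exceeds every generation cost.

In the first setting, we take weights $w\ge0$, $w\ne0$, capacities $\overline R^i=w_if_0(L_i)^{1-n}$, and one generator with capacity $D_T$ and unit cost $1$. The optimal cost is \eqref{eq:Xn} with weight $w_i$ on $L_i$. Proposition~\ref{prop:drought} gives
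\begin{equation}\label{eq:lower1}
\LH\ge\frac{\sum_iw_i\,\sigma(\one_{L_i})}{\sigma\big(\sum_iw_i\one_{L_i}\big)} .
\end{equation}

In the second setting, $\Omega=\{0,1\}^m$, $f_0$ is uniform, $L_i=\{\xi:\xi^i=0\}$, and $\overline R^i=1$. Given $\chi>0$, let $\mu=1+\chi2^{n-1}$. There are $m$ generators of capacity $1$, and generator $j$ has unit cost $\mu^j-\mu^{j-1}$. These costs increase with $j$, so the optimal cost is
\[
\mu^{|S|}-1=\sum_{\emptyset\ne J\subseteq S}\big(\chi2^{n-1}\big)^{|J|}.
\]
This is \eqref{eq:Xn} with weight $\chi^{|J|}$ on $L_J=\bigcap_{i\in J}L_i$. Here $F_\omega=(1+\chi)^K-1$, so Proposition~\ref{prop:drought} gives
\begin{equation}\label{eq:lower2}
\LH\ge\frac{\sum_{J\ne\emptyset}\chi^{|J|}\,\sigma(\one_{L_J})}{\sigma\big((1+\chi)^K\big)} .
\end{equation}

\subsection{Analytical Results}

We begin with the $L_\infty$ ball, on which \cite{hzg} concentrates.

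\begin{thm}\label{thm:linf}
For the $L_\infty$ ball around any $f_0>0$,
\[
\sqrt{m/2}\le\LH\le\Lambda\le\frac{\pi}{2\arcsin(m^{-1/2})}\le\frac\pi2\sqrt m .
\]
If every $|\Omega^i|$ is even, then $\LH\ge1/\beta_m$. If every $|\Omega^i|$ equals $2$, then $\LH=\Lambda=1/\beta_m$.
\end{thm}

\begin{proof}
Here $\nu$ is uniform and $\alpha=1/2$. The upper bound is Theorem~\ref{thm:gauss} with $C=I$ and $\rho=m^{-1/2}$.

For the lower bound, let $L_i$ consist of the $\lfloor|\Omega^i|/2\rfloor$ driest classes of reservoir $i$. These events are independent under $\nu$ and have probabilities $q_i\in[\frac13,\frac12]$. With $w_i=1$, relations \eqref{eq:sigmaL}, \eqref{eq:sigmaF}, and \eqref{eq:lower1} give
\[
\LH\ge\frac{\sum_iq_i}{\sqrt{\sum_iq_i(1-q_i)}}\ge\Big(\frac32\sum_iq_i\Big)^{1/2}\ge\sqrt{m/2}.
\]
If every $|\Omega^i|$ is even, then $q_i=1/2$. The numerator of \eqref{eq:lower1} is then $m/4$, and by the first inequality in \eqref{eq:sigmaF} the denominator is at most $m\beta_m/4$. For two classes, Propositions~\ref{prop:sandwich} and~\ref{prop:majority} give the matching bound $\Lambda\le1/\beta_m$.
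\end{proof}

For example, with two reservoirs and even numbers of classes, the price is exactly $2$.

The lower bounds above come from small tolerances and long horizons. The next proposition shows that the order $\sqrt m$ needs neither. It covers the whole range $d\le2\beta_m$ in which the upper bound applies, since $\beta_m\le m^{-1/2}$.

\begin{proposition}\label{prop:finite}
Consider the $L_\infty$ ball around the uniform distribution on $\{0,1\}^m$. There is a hydrothermal instance with $T=2\lceil\log_2m\rceil+2$ such that $\zS(d\sqrt m/12)<\zN(d)$ for all $0<d\le2/\sqrt m$.
\end{proposition}

\begin{proof}
Let $k=\lceil\log_2m\rceil$, $n=2k$, and $\delta=d/2$, so that $\D(d)$ consists of the distributions with $|f/f_0-1|\le\delta$. We take the first setting with unit capacities, whose optimal cost is $|S|$.

First, let the nested adversary use $f_0$ for $k$ stages. By Bonferroni's inequality and $m2^{-k}\le1$, some reservoir is still empty with probability at least $m2^{-k}/2$. The adversary then selects one such reservoir and makes it dry with probability $(1+\delta)/2$ at each later stage, keeping the other coordinates independent and uniform. If there is no such reservoir, it continues with $f_0$. Therefore,
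\[
\zN(d)\ge m2^{-n}+\frac{m2^{-k}}2\,2^{-k}\big((1+\delta)^k-1\big)\ge m2^{-n}\Big(1+\frac{n\delta}4\Big).
\]

Second, let $f_t\in\D(d\sqrt m/12)$, and write $f_t(L_i)=(1+s_t^i)/2$. The numbers $s_t^i$ are the coefficients of $f_t/f_0-1$ along the functions $1-2\xi^i$, which are orthonormal under $f_0$. Bessel's inequality gives $\|s_t\|_2\le\delta\sqrt m/12$. Hence $s=\sum_{t=2}^{n+1}s_t$ satisfies $\|s\|_2\le V:=n\delta\sqrt m/12\le n/12$. It follows that
\[
\E|S|=2^{-n}\sum_{i=1}^m\prod_{t=2}^{n+1}(1+s_t^i)\le2^{-n}\sum_{i=1}^me^{s^i}
\le2^{-n}\Big(m+\sqrt m\,V+\tfrac12V^2e^V\Big)\le m2^{-n}\Big(1+\frac{n\delta}6\Big),
\]
where the last inequality holds because $\frac12Ve^V\le\frac12e^{2V}\le\frac12e^{(1+\log_2m)/3}\le\sqrt m$. Comparing the two bounds completes the proof.
\end{proof}

For ratio bands, the correlation of the inflows takes the place of the number of reservoirs.

\begin{thm}\label{thm:ratio}
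Consider the band $\Hs(f_0,\alpha)$, where $f_0$ has a Gaussian copula with correlation matrix $C$. Suppose that the sets $L_i$ can be chosen with $f_0(L_i)=\alpha$.
\begin{enumerate}
\item[(i)] If $\alpha=1/2$ and all entries of $C$ are nonnegative, then $1/\rho\le\LH\le\Lambda\le\pi/(2\rho)$.
\item[(ii)] If all off-diagonal entries of $C$ equal $r\in(0,1)$, then $\Lambda\le\Gamma(\sqrt r,\alpha)$ for every $m$, and both $\LH$ and $\Lambda$ tend to $\Gamma(\sqrt r,\alpha)$ as $m\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Up to a null set, the event $\zeta(Z)\in L_i$ is $\{Z_i\le a\}$.

For (i), the upper bound is Theorem~\ref{thm:gauss}. Let $w$ solve \eqref{eq:rho}, and let $F=\sum_iw_i\one_{L_i}$. By Sheppard's formula and $\arcsin x\le\pi x/2$ on $[0,1]$,
\[
\mathrm{Var}_{f_0}F=\frac1{2\pi}\sum_{i,j}w_iw_j\arcsin C_{ij}\le\frac{\rho^2}4 .
\]
Thus $\sigma(F)\le\rho/4$ by \eqref{eq:sigmaF}, while the numerator of \eqref{eq:lower1} is $1/4$.

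For (ii), we have $\rho^2=r+(1-r)/m\ge r$. Since $\Phi_\rho(a,a)$ increases with $\rho$, the upper bound follows from Theorem~\ref{thm:gauss}. For the lower bound, write $Z_i=\sqrt r\,U_0+\sqrt{1-r}\,U_i$ with independent standard normal variables $U_0,\dots,U_m$. Let $F=\frac1m\sum_i\one\{Z_i\le a\}$ and $G=\Prob(Z_1\le a\mid U_0)$. Conditional independence gives $\E|F-G|\le1/(2\sqrt m)$. Every member of the band has the form $(\phi-\alpha)f_0$ with $0\le\phi\le1$ and $\E_{f_0}\phi=\alpha$. Evaluating $\phi$ at $\zeta(Z)$, we obtain
\[
\E[(\phi-\alpha)F]\le\E[(\phi-\alpha)G]+\frac1{2\sqrt m}
\le\E\big[(\one\{U_0\le a\}-\alpha)G\big]+\frac1{2\sqrt m},
\]
where the second inequality holds because $G$ is a decreasing function of $U_0$. Hence $\sigma(F)\le\Phi_{\sqrt r}(a,a)-\alpha^2+1/(2\sqrt m)$. With $w_i=1/m$, the numerator of \eqref{eq:lower1} is $\alpha(1-\alpha)$, and the claim follows from \eqref{eq:Gamma}.
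\end{proof}

For symmetric bands, the limit in (ii) is $2$ when $r=1/2$ and $3$ when $r=1/4$. Table~\ref{tab} evaluates the formulas for several system sizes.

\begin{table}[h]
\centering
\caption{Price of Time Consistency for $\alpha=1/2$ (rounded to two decimals)}\label{tab}
\begin{tabular}{l|cccccc}
\hline
Number of reservoirs $m$ & 2 & 3 & 4 & 5 & 10 & 20\\
\hline
$L_\infty$ ball, two classes (exact) & 2.00 & 2.00 & 2.67 & 2.67 & 4.06 & 5.68\\
$L_\infty$ ball, any grid (upper bound) & 2.00 & 2.55 & 3.00 & 3.39 & 4.88 & 6.97\\
Ratio band, $r=1/2$ (upper bound) & 1.50 & 1.64 & 1.72 & 1.77 & 1.88 & 1.94\\
\hline
\end{tabular}
\end{table}

Finally, we replace the $L_\infty$-norm by the $L_p$-norm. Let $1<p<\infty$ and $1/p+1/q=1$, and define
\[
\theta_p=\Big(1+\big(2^{1/q}-1\big)^p\Big)^{1/p}>1 .
\]

\begin{thm}\label{thm:lp}
For the $L_p$ ball around the uniform distribution on $\{0,1\}^m$, there are constants $k_p,k_p'>0$, depending only on $p$, such that
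\[
k_p\,\theta_p^m\le\LH\le\Lambda\le k_p'\,\theta_p^m .
\]
In particular, the $\chi^2$ ball $(p=2)$ has price $\Theta\big((4-2\sqrt2)^{m/2}\big)$.
\end{thm}

\begin{proof}
All norms are taken with respect to $f_0$. The price does not depend on the scaling of $\Hs$, so we let $\Hs=\{h:h(\Omega)=0,\ \|h/f_0\|_p\le1\}$. By H\"older's inequality, $\sigma(F)\le\|F-\eta\|_q$ for every constant $\eta$. We put $s=2^{-1/q}$ and $y=(1-s)/s=2^{1/q}-1\in(0,1)$, so that $\theta_p^p=1+y^p$.

First, we prove the upper bound. Let $\nu_u$ be the product distribution under which each coordinate is zero with probability $u$. We use the following inequality \cite[Theorem 2.38]{grimmett}: if $P(u)$ is the probability of an increasing event in finitely many independent trials with success probability $u$, then $P(u^q)\le P(u)^q$ for $q\ge1$. We apply it with $u=s$ to $L\in\Ls$, counting zeros as successes, and to $\Omega\setminus L$, counting ones as successes. Since $s^q=1/2$, this gives
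\[
\nu_s(L)\ge f_0(L)^{1/q},\qquad 1-\nu_{1-s}(L)\ge(1-f_0(L))^{1/q}.
\]
With $\ell=\min\{f_0(L),1-f_0(L)\}\le1/2$, we obtain
\[
\nu_s(L)-\nu_{1-s}(L)\ge\ell^{1/q}+(1-\ell)^{1/q}-1\ge\ell^{1/q}-\ell
\ge(1-2^{-1/p})\,\ell^{1/q}\ge(1-2^{-1/p})\,\sigma(\one_L).
\]
Hence $(\nu_s-\nu_{1-s})/(1-2^{-1/p})$ is dominating. Since $(2s)^p=2$,
\[
\|\nu_s/f_0\|_p^p=\|\nu_{1-s}/f_0\|_p^p=\Big(\frac{(2s)^p+(2sy)^p}2\Big)^m=\theta_p^{pm}.
\]
Theorem~\ref{thm:formula} now gives $\Lambda\le2\theta_p^m/(1-2^{-1/p})$.

Second, we prove the lower bound. For $J\ne\emptyset$, let $\ell=f_0(L_J)=2^{-|J|}$, and choose a set $L'$ of the same size that is disjoint from $L_J$. The vector $(2\ell)^{-1/p}(\one_{L_J}-\one_{L'})f_0$ belongs to $\Hs$, so $\sigma(\one_{L_J})\ge2^{-1/p}\ell^{1/q}=2^{-1/p}s^{|J|}$. Also $\sigma((1+\chi)^K)\le\|(1+\chi)^K\|_q$. Substituting these bounds into \eqref{eq:lower2} yields
\[
\LH\ge\frac{2^{-1/p}\big((1+\chi s)^m-1\big)}{\big(\frac12+\frac12(1+\chi)^q\big)^{m/q}}
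\ge\frac{2^{-1/p}\chi s}{1+\chi s}\left(\frac{1+\chi s}{\big(\frac12+\frac12(1+\chi)^q\big)^{1/q}}\right)^m .
\]
We choose $\chi=y^{1-p}-1>0$. Then $(1+\chi)^q=y^{-p}$, and
\[
1+\chi s=sy^{1-p}(1+y^p),\qquad
\big(\tfrac12+\tfrac12(1+\chi)^q\big)^{1/q}=sy^{1-p}(1+y^p)^{1/q}.
\]
The ratio of these two numbers is $(1+y^p)^{1/p}=\theta_p$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we quantify the conservatism that the nested formulation adds to a stagewise independent distributionally robust model. For monotone programs, the worst case over all horizons is given by a one-stage game, and a solution of this game defines a risk-neutral program that bounds the RMSP. In hydrothermal scheduling with $m$ reservoirs, the price is of order $\sqrt m$ for $L_\infty$ balls, is bounded for ratio bands around a Gaussian copula with a common positive correlation, and is exponential in $m$ for $L_p$ balls with $1<p<\infty$. Two questions remain open. For $m\ge3$ and more than two classes per reservoir, we do not know the exact constant for the $L_\infty$ ball; with even numbers of classes, our bounds differ by a factor that tends to $\sqrt{\pi/2}$. In addition, our comparison requires the enlarged ambiguity set to lie in the probability simplex, and we have not determined the price for larger tolerances.

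\begin{thebibliography}{99}\small

\bibitem{bauerle} N.~B\"auerle and A.~Glauner. Distributionally robust Markov decision processes and their connection to risk measures. \emph{Mathematics of Operations Research}, 47(3), 2022. arXiv:2007.13103.

\bibitem{bental} A.~Ben-Tal and A.~Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM Journal on Optimization}, 12(3), 2002.

\bibitem{blum} A.~Blum, C.~Burch, and J.~Langford. On learning monotone Boolean functions. In \emph{Proceedings of the 39th Symposium on Foundations of Computer Science}, 1998.

\bibitem{borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 1975.

\bibitem{chen} Y.~Chen and G.~Dai. A note on correlation inequalities for regular increasing families. arXiv:2603.24066, 2026.

\bibitem{epstein} L.~G. Epstein and M.~Schneider. Recursive multiple-priors. \emph{Journal of Economic Theory}, 113(1), 2003.

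\bibitem{grand} J.~Grand-Cl\'ement, N.~Si, and S.~Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.

\bibitem{grimmett} G.~Grimmett. \emph{Percolation}. Springer, second edition, 1999.

\bibitem{hzg} J.~Huang, K.~Zhou, and Y.~Guan. A study of distributionally robust multistage stochastic optimization. arXiv:1708.07930, 2017.

\bibitem{iancu} D.~A. Iancu, M.~Petrik, and D.~Subramanian. Tight approximations of dynamic risk measures. \emph{Mathematics of Operations Research}, 40(3), 2015.

\bibitem{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.

\bibitem{jiang} R.~Jiang and Y.~Guan. Risk-averse two-stage stochastic program with distributional ambiguity. \emph{Operations Research}, 66(5), 2018.

\bibitem{kalai} G.~Kalai, N.~Keller, and E.~Mossel. On the correlation of increasing families. \emph{Journal of Combinatorial Theory, Series A}, 144, 2016.

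\bibitem{katona} G.~O.~H. Katona. A theorem of finite sets. In \emph{Theory of Graphs}. Academic Press, 1968.

\bibitem{keller} N.~Keller, E.~Mossel, and A.~Sen. Geometric influences. \emph{Annals of Probability}, 40(3), 2012.

\bibitem{kruskal} J.~B. Kruskal. The number of simplices in a complex. In \emph{Mathematical Optimization Techniques}. University of California Press, 1963.

\bibitem{lam} H.~Lam. Robust sensitivity analysis for stochastic systems. \emph{Mathematics of Operations Research}, 41(4), 2016.

\bibitem{li} M.~Li, D.~Kuhn, and T.~Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

\bibitem{mao} T.~Mao, R.~Wang, and Q.~Wu. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370, 2022.

\bibitem{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.

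\bibitem{odonnell} R.~O'Donnell and K.~Wimmer. KKL, Kruskal--Katona, and monotone nets. \emph{SIAM Journal on Computing}, 42(6), 2013.

\bibitem{park} J.~Park and G.~Bayraksan. A multistage distributionally robust optimization approach to water allocation under climate uncertainty. arXiv:2005.07811, 2020.

\bibitem{pereira} M.~V.~F. Pereira and L.~M.~V.~G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Mathematical Programming}, 52, 1991.

\bibitem{philpott} A.~B. Philpott, V.~L. de~Matos, and L.~Kapelevich. Distributionally robust SDDP. \emph{Computational Management Science}, 15, 2018.

\bibitem{shapiro11} A.~Shapiro. Analysis of stochastic dual dynamic programming method. \emph{European Journal of Operational Research}, 209(1), 2011.

\bibitem{sudakov} V.~N. Sudakov and B.~S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{Journal of Soviet Mathematics}, 9, 1978.

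\bibitem{wiesemann} W.~Wiesemann, D.~Kuhn, and B.~Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38(1), 2013.

\bibitem{xin} L.~Xin and D.~A. Goldberg. Time (in)consistency of multistage distributionally robust inventory models with moment constraints. \emph{European Journal of Operational Research}, 289(3), 2021.

\end{thebibliography}

\end{document}
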